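\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{Preference Aggregation Mechanisms for Buying Several Units of a Shareable Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many resources are sold in whole units but can be consumed in fractions, so that buyers gain by purchasing them together. Kamble and Walrand gave coalition-strategyproof mechanisms by which a group can buy and share one such unit, and left open the case of several units with given marginal prices. In this paper, we determine when this problem can be solved. The buyers have concave, non-decreasing utilities and break ties in favor of larger quantities. Mechanisms are deterministic and individually rational, recover the price exactly, and pay no subsidies. We call a mechanism \emph{consistent} if it leaves no subgroup wanting to buy and split further units equally. For two or more buyers and positive prices, we show that an anonymous, consistent and coalition-strategyproof mechanism exists \emph{if and only if} the marginal prices are non-decreasing. Our mechanism can bid in the ascending version of the Vickrey auction, whereas no truthful and consistent mechanism can bid in the sealed-bid version once two units are for sale. With $n$ buyers, a constant price $a$ and a supply that is not exhausted, it loses at most $a(1+\frac12+\dots+\frac1n)$ of welfare, however many units it buys. This guarantee is within $a/n$ of the best possible for anonymous coalition-strategyproof mechanisms.
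\end{abstract}

\section{Introduction}
Spectrum is licensed in blocks, servers are leased by the machine, and freight is shipped by the container. A small firm may need a third of a block, or a container and a half. A group of such firms has to decide how many units to buy, how to divide them and who pays what, although each firm's utility is known only to that firm.

Kamble and Walrand \cite{KW} studied this problem for a single unit sold in a second-price auction. Their main theorem says that a class of \emph{monotonic aggregation mechanisms} is coalition-strategyproof, provided that a buyer prefers a positive share at zero surplus to nothing. They present this as a step towards a general problem, in which demands are continuous and successive units cost $a_1,a_2,\dots$. They also ask about the worst-case welfare of their mechanisms.

We take up both questions, for positive prices and concave, non-decreasing utilities. As in \cite{KW}, mechanisms are deterministic and individually rational, recover the price exactly and pay no subsidies. We extend the tie-breaking assumption: at equal surplus, a buyer prefers the larger quantity. Since never buying is coalition-strategyproof, we also ask for \emph{consistency}, meaning that no subgroup is left wanting to buy more units and split them equally. Our results are the following.
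\begin{enumerate}
\item The main theorem of \cite{KW} extends from one unit to any number of units with non-decreasing marginal prices (Theorems \ref{thm:csp} and \ref{thm:cmss}). These include constant prices and the prices faced in a Vickrey auction.
\item This is the exact limit. For $n\ge2$ buyers, an anonymous, consistent and coalition-strategyproof mechanism exists if and only if the prices are non-decreasing. If some quantity costs less per unit than the first unit, then even truthfulness and consistency are incompatible (Theorem \ref{thm:iff}).
\item The group can bid in the ascending auction of Ausubel \cite{Aus} against rivals with fixed demand curves. With at least two buyers and two units, no truthful and consistent mechanism can work through a sealed Vickrey bid (Theorems \ref{thm:cmss} and \ref{thm:sealed}).
\item Let $H_n=\sum_{s=1}^n1/s$. At a constant price $a$, if the supply is not exhausted, equal sharing loses at most $aH_n$ of welfare. No anonymous coalition-strategyproof mechanism guarantees a loss below $aH_{n-1}$. For one unit we give a welfare bound whose coefficients are both optimal in that class, and show that equal sharing is its only consistent member (Theorems \ref{thm:unique} and \ref{thm:welfare}).
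\end{enumerate}

\section{Model: Buying several units of a divisible resource}
A group $L=\{1,\dots,n\}$ can buy up to $K$ units. The $k$-th unit costs $a_k>0$, so that $k$ units cost $c(k)=a_1+\dots+a_k$. Buyer $i$ has a private utility function $U_i$ in the following class.

\begin{definition}
$\C$ consists of all concave, non-decreasing $U:[0,K]\to\mathbb{R}_+$ with $U(0)=0$.
\end{definition}

As in \cite{KW}, this definition allows a jump at $0$. We will often use the fact that the slope of a chord of a concave function does not increase when either endpoint moves to the right.

A \emph{bundle} $(q,t)$ is a quantity and a payment, and gives buyer $i$ the \emph{surplus} $U_i(q)-t$. Of two bundles he prefers the one with the larger surplus, and at equal surplus the one with the larger quantity. He is therefore never indifferent between distinct bundles.

An \emph{aggregation mechanism} maps reports $G_1,\dots,G_n$ to a number of units $k\in\{0,\dots,K\}$ and bundles $(q_i,t_i)$ such that
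\[
q_i\ge0,\qquad \sum_iq_i\le k,\qquad \sum_it_i=c(k),\qquad 0\le t_i\le G_i(q_i).
\]
The last inequality is \emph{individual rationality}. In particular, a buyer who reports the zero function pays nothing. The mechanism is \emph{truthful} if no buyer can ever raise his surplus by a false report. It is \emph{anonymous} if permuting the reports permutes the bundles accordingly.

The prices may be posted, or they may come from an auction with reserve price $\omega>0$. In the latter case, let $R(p)$ be the total demand of the rival bidders at price $p$. We take $R$ to be fixed, non-increasing, right-continuous and eventually zero. Let $a_l$ be the least $p\ge\omega$ with $R(p)\le K-l$. Then $a_1\le\dots\le a_K$ are the Vickrey prices, which the group does not know in advance. There are two standard formats, and as in \cite{KW} we let ties go to the group.
\begin{itemize}
\item In the \emph{sealed-bid auction}, the group submits $\beta_1\ge\dots\ge\beta_K$. It wins an $l$-th unit, at price $a_l$, exactly when $\beta_l\ge a_l$.
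\item In the \emph{ascending auction} \cite{Aus}, a clock price $p$ rises from $\omega$. The group observes $R(p)$ and posts a demand, which may neither rise nor fall below the number of units already won. It wins an $l$-th unit, at price $a_l$, exactly when its demand at $p=a_l$ is at least $l$.
\end{itemize}

\section{Sequential Aggregation Mechanisms: an overview through examples}
Our mechanisms buy one unit at a time. Each unit goes to the largest set of remaining buyers who can afford to share it, given what they already hold.

\begin{example}{\bf (Rising prices)}
Let the prices be $(1,2,\frac{11}4,3)$, and let $U_1(x)=3\min(x,2)$, $U_2(x)=3\min(x,\frac34)$ and $U_3(x)=5\min(x,\frac1{10})$. Suppose that each unit and its price are split equally among those who share it.

A third of the first unit costs $\frac13$, and all three buyers accept. Buyer 3 then leaves. Half of the second unit costs $1$ and is worth $\frac32$ to buyer 1 and $\frac54$ to buyer 2, so both accept. Buyer 2 then leaves. Buyer 1 takes the third unit alone and declines the fourth. The final quantities are $(\frac{11}6,\frac56,\frac13)$.

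Now raise $a_2$ to $\frac{11}4$. Buyer 2 declines the second unit, and buyer 1 takes all of it. The third unit is then worth only $2$ to him and is not bought. Thus the amount that the group will pay for a unit depends on the earlier prices.
\end{example}

\begin{example}{\bf (A volume discount)}
Let the prices be $(2,\frac12)$, and let two buyers both have utility $\frac32x$. They decline the first unit, and nothing is bought. By reporting $2x$, either of them would get two units worth $3$ for a payment of $\frac52$. So the procedure is not truthful here.
\end{example}

We will show that the failure in the second example cannot be repaired. To say this precisely we need two definitions.

\begin{definition}{\bf (Coalition-strategyproofness)}
A mechanism is coalition-strategyproof if, whatever the other buyers report, no set of buyers has a joint misreport that makes none of its members worse off and some member better off.
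\end{definition}

\begin{definition}{\bf (Consistency)}
A mechanism is consistent if, at any reports and their outcome $(k,q,t)$, there is no non-empty $A\subseteq L$ and no $m\in\{1,\dots,K-k\}$ such that
\[
G_i\Big(q_i+\frac m{|A|}\Big)-G_i(q_i)>\frac{c(k+m)-c(k)}{|A|}\quad\text{for all }i\in A.
\]
It is individually consistent if this is required only for $|A|=m=1$.
\end{definition}

For $K=1$, individual consistency is the property of that name in \cite{KW}.

\section{Related work}
The closest work is \cite{KW}. Its mechanisms and ours belong to the literature on cost sharing, which has treated incentives in two main settings.

In the first setting both demand and production are continuous. For convex costs, the serial rule of Moulin and Shenker \cite{MS92} resists coalitional deviations. Its worst-case surplus was studied by Moulin \cite{M08} and recently by Egozcue \cite{Ego}. Our cost $c(\lceil\sum_iq_i\rceil)$ is a step function, so these results do not apply. Our mechanism with equal shares can be seen as a serial rule in which a buyer may leave only when a whole unit has been completed.

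In the second setting each agent receives one of a list of service levels that is fixed in advance. Moulin \cite{M99} and Moulin and Shenker \cite{MS01} showed that serving the largest set that can afford cross-monotonic cost shares is coalition-strategyproof. Proceeding level by level goes back to Moulin \cite{M94,M99}, and was developed in \cite{BS,MRS}. For combinatorial domains, Dobzinski and Ovadia \cite{DO} give truthful mechanisms that may overcharge. Birmpas, Markakis and Sch\"afer \cite{BMS} obtain weak group-strategyproofness, exact cost recovery and an $H_n$-approximation of social cost when the valuations and the separable item costs are symmetric submodular. Our mechanism and the proof of Theorem \ref{thm:csp} adapt the ideas of \cite{M94,M99,MS01}. The additional feature here is that the units are rival, so the levels offered to a buyer themselves depend on the reports of the others.

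Moulin \cite{M99} also found that decreasing marginal costs severely restrict coalition-strategyproof mechanisms for integral demands. Theorem \ref{thm:iff} is in that spirit, but it concerns continuous demands and covers every list of positive prices. For a binary excludable public good, equal sharing has been characterized, and its harmonic welfare loss analyzed, in \cite{DR,MS01,DMRS,Mas}. Theorems \ref{thm:unique} and \ref{thm:welfare} give counterparts for a rival resource, where the mechanism must also choose the quantities.

Finally, Bahrani, Garimidi and Roughgarden \cite{BGR} study groups that bid in auctions for goods that are non-rival within the group. They obtain logarithmic welfare approximations for one item and for additive valuations, and a strong negative result for unit-demand valuations over distinct items. Theorem \ref{thm:sealed} identifies an obstacle for identical rival units, and Theorem \ref{thm:cmss} shows that an ascending auction removes it.

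\section{Definition and main results}
Let $\overline\C$ be any class of functions $U:[0,K]\to\mathbb{R}_+$ with $U(0)=0$. In the following definition and in Theorem \ref{thm:csp}, utilities and reports lie in $\overline\C$. Everywhere else they lie in $\C$.

\medskip\hrule\smallskip
\noindent{\bf Sequential monotonic aggregation mechanism for the class $\overline\C$:}\\
For each non-empty $A\subseteq L$, fix resource shares $x(A)$ and payment shares $y(A)$. These are non-negative vectors that vanish outside $A$ and sum to one. Say that buyer $i\in A$, with function $U$ and holding $z$, \emph{fails in $A$ at price $p$} if
\[
U(z+x_i(A))-U(z)<p\,y_i(A).
\]
The shares must satisfy the following condition, for all $U\in\overline\C$, $p>0$, $i\in A\subseteq B$ and $0\le z\le z'\le K-1$.
\begin{quote}
(Monotonicity) If $i$ fails in $B$ at price $p$ with holding $z$, then he fails in $A$ at price $p$ with holding $z'$.
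\end{quote}
Start with $S_0=L$ and zero holdings. In round $k=1,\dots,K$:
\begin{itemize}
\item Call $A\subseteq S_{k-1}$ \emph{affordable} if no member fails in $A$ at price $a_k$, given his report and his current holding. Let $S_k$ be the largest affordable set.
\item If $S_k$ is empty, stop, and let all later sets be empty. Otherwise buy the $k$-th unit, add $x_i(S_k)$ to the holding of each buyer $i$, and charge him $a_ky_i(S_k)$.
\end{itemize}
\hrule\medskip

By monotonicity a union of affordable sets is affordable, so $S_k$ is well defined. A buyer who fails in a set belongs to no affordable subset of it. Hence $S_k$ can be found by deleting failing buyers from $S_{k-1}$ one at a time. No round lowers a buyer's reported surplus, so the mechanism is individually rational.

For $K=1$ we have $z=z'=0$, and both the condition and the outcome are those of \cite{KW}. The first of our two main results thus contains their main theorem.

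\begin{theorem}\label{thm:csp}
Let $a_1\le\dots\le a_K$, and consider any sequential monotonic aggregation mechanism. If the misreport of a coalition changes the outcome, then some member either gets a smaller surplus, or gets the same surplus and a smaller quantity (which is zero if $K=1$). Hence the mechanism is coalition-strategyproof. Without any assumption on ties, no coalition can raise the surplus of all its members.
\end{theorem}

\begin{theorem}\label{thm:iff}
Let $n\ge2$ and $a_1,\dots,a_K>0$.
\begin{enumerate}
\item An anonymous, consistent and coalition-strategyproof aggregation mechanism for $\C$ exists if and only if $a_1\le\dots\le a_K$.
\item If $c(m)<ma_1$ for some $m$, then no aggregation mechanism for $\C$, anonymous or not, is both truthful and consistent.
\end{enumerate}
\end{theorem}

The second part covers every non-increasing list of prices that is not constant.

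\begin{proof}[Proof of Theorem \ref{thm:csp}]
Fix the reports outside the coalition. Let $S_1,S_2,\dots$ be the sets chosen when the coalition is truthful, and $S'_1,S'_2,\dots$ those chosen when it deviates. Let $k$ be the first round with $S_k\ne S'_k$. Before this round, each buyer $i$ has the same holding $z_i$ and the same true surplus $u_i$ in both runs.

Suppose first that $S'_k\not\subseteq S_k$. Then $B=S_k\cup S'_k$ is not affordable in the truthful run, so some $i\in B$ fails in $B$ in that run. With the same report he fails in every subset of $B$ that contains him. Hence $i\notin S_k$, and so $i\in S'_k$. He does not fail in $S'_k$ in the deviating run, so he has changed his report and belongs to the coalition. In the truthful run his final surplus is $u_i$. In the deviating run, in every round $j\ge k$ with $i\in S'_j$, we have $S'_j\subseteq B$, his holding is at least $z_i$, and $a_j\ge a_k$. By monotonicity each such round strictly lowers his true surplus. Round $k$ is one of them, so he ends below $u_i$.

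Suppose next that $S'_k\subsetneq S_k$. Then some $i\in S_k$ fails in $S_k$ in the deviating run, and by monotonicity $i\notin S'_k$. He does not fail in $S_k$ in the truthful run, so he belongs to the coalition. Also $x_i(S_k)>0$, since otherwise failing would not depend on his report. In the deviating run he ends with quantity $z_i$ and surplus $u_i$. In the truthful run he ends with a quantity larger than $z_i$ and a surplus of at least $u_i$.
\end{proof}

To prove Theorem \ref{thm:iff} we need two lemmas about arbitrary mechanisms. The first is a form of a standard argument; see \cite{BJ}. Using it to give two buyers a common report is an idea from Moulin \cite{M93}.

\begin{lemma}\label{lem:inv}
In a coalition-strategyproof mechanism, suppose that buyer $i$ receives $(q_i,t_i)$ and changes his report from $G_i$ to $V$.
\begin{enumerate}
\item If his bundle does not change, then the outcome does not change.
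\item If $V-G_i$ attains its maximum at $q_i$, then the outcome does not change.
\end{enumerate}
\end{lemma}
\begin{proof}
If the bundle of $i$ is unchanged and that of $j$ changes, then $j$ strictly prefers one of the two outcomes. The coalition $\{i,j\}$ can move to it from the other one. This proves the first claim.

For the second, suppose that the bundle of $i$ changes from $b$ to $b'\ne b$. Then he must prefer $b'$ under $V$ and $b$ under $G_i$. But the surplus of $b'$ minus that of $b$ is no larger under $V$ than under $G_i$, and ties are broken in the same way. This is a contradiction, so the first claim applies.
\end{proof}

For the rest of this section, buyers $3,\dots,n$ report zero and we list only the first two reports. Let $e_l=(l/2,c(l)/2)$ be the bundle obtained by splitting $l$ units equally between two buyers.

\begin{lemma}\label{lem:sym}
Consider an anonymous, consistent and coalition-strategyproof mechanism and a continuous $U\in\C$. At reports $(U,U)$, each of the two buyers has surplus at least $U(l/2)-c(l)/2$, for every $l\in\{0,\dots,K\}$.
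\end{lemma}
\begin{proof}
At equal reports both buyers get the same bundle, which has the form $(q,c(l)/2)$ with $q\le l/2$. Let $\mathcal R$ be the closure of the set of bundles that arise in this way. The two buyers can jointly switch to any other common report. So at $(U,U)$ their surplus is at least $U(q)-t$ for all $(q,t)\in\mathcal R$, and it suffices to show that every $e_k$ lies in $\mathcal R$.

Zero reports give $e_0$. Suppose that $e_k\in\mathcal R$ and $k<K$. Take $0<2\delta<\min_la_l$ and $M>2\delta+\max_la_l$. Let $V\in\C$ have slope $M$ up to $k/2$, slope $a_{k+1}+2\delta$ from there up to $(k+1)/2$, and slope zero afterwards. Put $w(l)=V(l/2)-c(l)/2$. Then $w(k+1)=w(k)+\delta$, and $w(l)<w(k)$ for $l\notin\{k,k+1\}$.

The bundle $(q,c(l)/2)$ received at $(V,V)$ has a surplus between $w(k)$ and $w(l)$, so $l\in\{k,k+1\}$. If $l=k$, then $q=k/2$, and both buyers gain $\delta$ by sharing one more unit. This contradicts consistency. So $l=k+1$ and $V(q)\ge V((k+1)/2)-\delta$, which gives $q\ge(k+1)/2-\delta/a_{k+1}$. Letting $\delta\to0$ shows that $e_{k+1}\in\mathcal R$.
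\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}, part 1]
For non-decreasing prices, equal shares give the required mechanism, as we verify in Theorem \ref{thm:cmss}. Conversely, suppose that $a_j>a_{j+1}$ and that such a mechanism exists. We construct a family of utility functions on which it acts as a voting rule over $J=\{j-1,j,j+1\}$.

\emph{Step 1: the family.} Since $a_j>a_{j+1}>0$, we can choose $b_1>\dots>b_{2K}>0$ with
\[
b_l>a_l\ \ (l<j),\qquad b_j=a_j,\qquad b_{j+1}=a_{j+1},\qquad b_l<a_l\ \ (j+1<l\le K).
\]
Let $U^0(x)=P(x)+\eta(1-e^{-x})$, where $P$ is linear between consecutive multiples of $\frac12$ and is chosen so that $U^0(l/2)=(b_1+\dots+b_l)/2$ for $0\le l\le2K$. Fix $\eta>0$ so small that $P$ is concave and increasing. Then $U^0$ is continuous, strictly concave and strictly increasing. Over $0\le l\le K$, the quantity $U^0(l/2)-c(l)/2$ attains its maximum $w^*$ exactly on $J$.

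For $l\in J$, choose a smooth $\psi_l:\mathbb R\to[0,1]$ that equals $1$ within distance $\frac18$ of $l/2$ and vanishes beyond distance $\frac15$. These functions have disjoint supports. For $v\in[0,1]^J$ define
\[
U^v(x)=U^0(x)+\epsilon\sum_{l\in J}v_l\big(\psi_l(x)-\psi_l(0)\big).
\]
For small $\epsilon>0$, the first and second derivatives of the perturbation are dominated on $[0,K]$ by those of $\eta(1-e^{-x})$, uniformly in $v$. So every $U^v$ lies in $\C$ and is strictly increasing. Also $|U^v-U^0|\le\epsilon$. For $l\in J$, the surplus of $e_l$ under $U^v$ equals $\epsilon v_l$ plus a term that does not depend on $l$.

\emph{Step 2: the outcome is close to an equal split.} Suppose that at $(U^v,U^{v'})$ the mechanism buys $l$ units and the two buyers get $q_1$ and $q_2$. By Lemma \ref{lem:sym}, if buyer 1 copies the other report, he gets a bundle whose surplus is at least $w^*-\epsilon$ under $U^{v'}$, and hence at least $w^*-3\epsilon$ under $U^v$. By truthfulness, $U^0(q_1)-t_1\ge w^*-4\epsilon$. The same holds for buyer 2, so
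\[
U^0(q_1)+U^0(q_2)-c(l)\ge2w^*-8\epsilon.
\]
On the compact set of feasible $(l,q_1,q_2)$, the left side has maximum $2w^*$. It is attained only at the points $(l,l/2,l/2)$ with $l\in J$. We may therefore fix $\epsilon$ so small that, for all $v$ and $v'$, we have $l\in J$ and both $q_1$ and $q_2$ are within $\frac18$ of $l/2$.

\emph{Step 3: the outcome is exactly an equal split.} Let $v^*$ be the indicator vector of this $l$. Up to an additive constant, $U^{v^*}-U^v$ equals
\[
\epsilon(1-v_l)\psi_l-\epsilon\sum_{r\ne l}v_r\psi_r,
\]
which attains its maximum at $q_1$. Likewise $U^{v^*}-U^{v'}$ attains its maximum at $q_2$. By Lemma \ref{lem:inv}, the two buyers can switch to $U^{v^*}$ in turn without changing the outcome. By anonymity both have the same bundle $(q,c(l)/2)$, with $q\le l/2$. Since $U^{v^*}$ is strictly increasing, Lemma \ref{lem:sym} gives $q=l/2$. So both receive $e_l$.

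\emph{Step 4: the contradiction.} Restrict $v$ and $v'$ to the six permutations of $(0,\frac12,1)$. These represent the six strict rankings of $J$. By Step 3 the mechanism selects an element of $J$ for each pair of rankings, and this rule is strategyproof. It is onto $J$, since by Lemma \ref{lem:sym} it selects the top element when the rankings agree. The Gibbard--Satterthwaite theorem \cite{Gib,Sat} states that a strategyproof rule from all profiles of strict rankings of three alternatives onto these alternatives always selects the top choice of one fixed voter. This contradicts anonymity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}, part 2]
Take the least $m$ with $c(m)<ma_1$, and put $b=(c(m)-a_1)/(m-1)$. Then $0<b<a_1$. Let $U^0\in\C$ now have slope $a_1$ up to $\frac12$, slope $b$ from there up to $\frac m2$, and slope zero afterwards. For feasible $(l,q_1,q_2)$,
\begin{equation}\label{eq:zero}
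U^0(q_1)+U^0(q_2)-c(l)\le2U^0(l/2)-c(l)\le0.
\end{equation}
The second inequality is strict for $1<l<m$, since then $c(l)\ge la_1$. It is strict for $l>m$, since prices are positive. Because $U^0$ has kinks at $\frac12$ and $\frac m2$, the left side vanishes only when $l\in\{0,1,m\}$ and $q_1=q_2=l/2$.

Let $\phi_{r,s}$ take the values $0,r,s$ at $0,\frac12,\frac m2$, be linear in between, and be constant afterwards. Write $[r,s]$ for $U^0+\epsilon\phi_{r,s}$, which lies in $\C$ for small $\epsilon>0$. Fix reports $([r,s],[r',s'])$ and let $\epsilon\to0$. The total reported surplus is non-negative. By \eqref{eq:zero} and compactness, for small $\epsilon$ we have $l\in\{0,1,m\}$ and $q_1,q_2=l/2+o(1)$. The total reported surplus is then at most $(r+r'+o(1))\epsilon$ if $l=1$, and at most $(s+s'+o(1))\epsilon$ if $l=m$.

Let the true utilities be $[4,1]$ and $[1,4]$. Under truthful reports the total surplus is at most $(5+o(1))\epsilon$. Consider two misreports.
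\begin{itemize}
\item Buyer 1 reports $[1,-5]$. Consistency excludes $l=0$, since both reports gain from sharing one unit. Also $l\ne m$, since $-5+4<0$. So $l=1$. His reported surplus is non-negative, so his true surplus is at least $(4-1-o(1))\epsilon$.
\item Buyer 2 reports $[-5,1]$. Consistency excludes $l=0$, since both reports gain from sharing $m$ units. Also $l\ne1$, since $4-5<0$. So $l=m$, and his true surplus is at least $(4-1-o(1))\epsilon$.
\end{itemize}
Truthfulness therefore requires a total surplus of at least $(6-o(1))\epsilon$, a contradiction.
\end{proof}

Vickrey prices are non-decreasing, so one might expect the group to be able to submit a sealed bid, as it does in \cite{KW}. But a sealed bid wins a second unit or not regardless of $a_1$, and this turns out to be too restrictive.

\begin{theorem}\label{thm:sealed}
Let $n\ge2$ and $K\ge2$. Suppose that a truthful, individually consistent aggregation mechanism for $\C$ is given for every non-decreasing list of positive prices. Then there is no sealed bid, depending only on the reports, that always wins the number of units these mechanisms prescribe.
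\end{theorem}
\begin{proof}
Suppose that there is such a bid. Let $a_2=1$ and $a_l=3$ for $l\ge3$. Put $\epsilon=\frac1{20}$ and
\[
E(x)=\epsilon\min(x,2),\qquad U(x)=\tfrac32\min(x,\tfrac32),\qquad V(x)=(1+\epsilon)\min(x,1).
\]
At each profile below the total reported utility is less than $3$, so at most two units are bought.

First let $a_1=1$. At $(V,E)$ something is bought, by individual consistency. Two units cannot be paid for, since $1+3\epsilon<2$. So $1\le(1+\epsilon)q_1+\epsilon(1-q_1)$, that is, $q_1\ge1-\epsilon$. By reporting $V$, a buyer with utility $U$ thus secures at least $\frac32(1-\epsilon)-1=0.425$. If two units were bought at $(U,E)$, his surplus would be at most $\frac94-(2-2\epsilon)=0.35$. Hence the bid at $(U,E)$ has $\beta_2<1$.

Now let $a_1=\epsilon/4$. At $(U,E)$ exactly one unit is bought, by individual consistency and because $\beta_2<a_2$. Individual consistency further requires $U(q_1+1)-U(q_1)\le1$, which means $q_1\ge\frac56$. So at $(E,E)$, buyer 1 can secure $\frac56\epsilon-\frac14\epsilon=\frac7{12}\epsilon$ by reporting $U$. Exchanging the two buyers throughout, so can buyer 2. But at $(E,E)$ two units cannot be paid for, so the total surplus is less than $\epsilon$. This contradicts truthfulness.
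\end{proof}

\section{Explicit Characterizations}
We now show that the cross-monotonic schedules of \cite{KW} satisfy our stronger monotonicity condition, and that they can be used in the ascending auction.

\medskip\hrule\smallskip
\noindent{\bf Cross-monotonic shares:} $y(A)=x(A)$ for every $A$, and $x_i(A)\ge x_i(B)$ whenever $i\in A\subseteq B$.\\
{\bf Equal shares:} the special case $x_i(A)=y_i(A)=1/|A|$ for $i\in A$.
\smallskip\hrule\medskip

\begin{theorem}\label{thm:cmss}
Let $a_1\le\dots\le a_K$.
\begin{enumerate}
\item Cross-monotonic shares satisfy the monotonicity condition for $\C$.
\item With such shares, the group can bid in the ascending auction so that it wins exactly the units the mechanism prescribes, without knowing the prices in advance.
\item With equal shares, the mechanism is anonymous, consistent and coalition-strategyproof.
\end{enumerate}
\end{theorem}
\begin{proof}
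1. If $i$ fails in $B$, then $x_i(B)>0$ and the chord of $U$ over $[z,z+x_i(B)]$ has slope less than $p$. Passing to $[z',z'+x_i(A)]$ moves both endpoints weakly to the right, so the slope remains less than $p$.

2. Let $\kappa(a)$ be the number of units bought at prices $a$. We claim that if $a'\ge a$ in every coordinate, then $S'_k\subseteq S_k$ for all $k$. Suppose that this holds before round $k$. By cross-monotonicity, each member of $S'_k$ enters round $k$ with at least as large a holding under $a'$ as under $a$. If he failed in $S'_k$ under $a$, he would therefore fail in it under $a'$. So $S'_k$ is affordable under $a$, which proves the claim. In particular $\kappa(a')\le\kappa(a)$.

At clock price $p$, let the group post the demand
\[
D(p)=\kappa\big(\min(a_1,p),\dots,\min(a_K,p)\big).
\]
This uses only prices that have been observed, and it is non-increasing in $p$. Whether $\kappa\ge l$ depends only on the first $l$ prices. So for every $p\ge a_l$ we have $D(p)\ge l$ if and only if $\kappa(a)\ge l$. Hence $D$ obeys the rules of the auction and wins exactly $\kappa(a)$ units.

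3. Anonymity is immediate, and coalition-strategyproofness follows from part 1 and Theorem \ref{thm:csp}. Suppose that $k<K$ units are bought, and take a non-empty $A$ and $1\le m\le K-k$. Let $j\le k+1$ be the first round with $A\not\subseteq S_j$. Then $A\subseteq S_{j-1}$, and $A$ is not affordable in round $j$. So for some $i\in A$ and some $z\le q_i$, the chord of $G_i$ over $[z,z+1/|A|]$ has slope less than $a_j$. The same then holds over $[q_i,q_i+m/|A|]$. Since $a_j\le(c(k+m)-c(k))/m$, consistency follows.
\end{proof}

Shares that are fixed before the reports arrive may seem to be a strong restriction. The next lemma shows that, whenever exactly one unit is bought, the shares of those who pay have to be fixed in this way. Let $F\in\C$ be the function that equals $2a_1$ at every positive quantity.

\begin{lemma}\label{lem:rigid}
Suppose that an anonymous coalition-strategyproof mechanism buys exactly one unit, and let $S$ be the set of buyers who pay a positive amount. Then each member of $S$ receives $(\xi_S,a_1/|S|)$, where $\xi_S\le1/|S|$ depends on the reports only through $S$.
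\end{lemma}
\begin{proof}
Let the reports be $G$ and the bundles $(q_i,t_i)$. If a buyer outside $S$ switches to the zero report, he still pays nothing. Under either utility function he prefers the larger of two free quantities, so his quantity cannot change. By Lemma \ref{lem:inv} we may thus assume that all buyers outside $S$ report zero.

For $i\in S$ we have $q_i>0$, and we put $V_i(x)=t_i\min(x/q_i,1)$. For $T\subseteq S$, let $G^T$ be the profile with reports $F$ on $T$, $V_i$ on $S\setminus T$, and zero elsewhere. We show by induction on $|T|$ that at $G^T$ each $i\in S$ receives $(q_i,t_i)$.

Let $(q'_i,t'_i)$ be his bundle at $G^T$. Then $t'_i\le t_i$, with equality only if $q'_i\ge q_i$. For $i\notin T$ this follows from individual rationality. For $i\in T$ it holds because, by induction, he could get $(q_i,t_i)$ by reporting $V_i$. Something is bought at $G^T$, since otherwise every member of $S$ would be better off if $S$ reported as in $G$. Hence $\sum_{i\in S}t'_i\ge a_1=\sum_{i\in S}t_i$. It follows that $t'_i=t_i$ and $q'_i\ge q_i$ for all $i\in S$. If some $q'_i>q_i$, then $S$ could profitably move from $G$ to $G^T$. This completes the induction.

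The profile $G^S$ depends only on $S$, and by anonymity it gives all members of $S$ the same bundle.
\end{proof}

\begin{theorem}\label{thm:unique}
For $K=1$, the mechanism with equal shares is the only anonymous, consistent and coalition-strategyproof aggregation mechanism for $\C$.
\end{theorem}
\begin{proof}
Scale money so that $a_1=1$, and take any such mechanism. Let $S$ have $s\ge1$ members who report $(1+\epsilon)\min(x,1/s)$, where $0<\epsilon<1/s$, and let the others report zero. By consistency the unit is bought. Fewer than $s$ buyers cannot pay for it. So Lemma \ref{lem:rigid} and individual rationality give $(1+\epsilon)\xi_S\ge1/s$, and letting $\epsilon\to0$ gives $\xi_S=1/s$.

Thus every purchase is an equal split among some set, and every equal split occurs at some reports. Below, ``affordable'' refers to equal shares. Whenever a non-empty set is affordable the unit must be bought, since otherwise the coalition $L$ could profitably move to the equal split among that set.

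Fix reports $U$. Let $S$ be the set that is served and $W$ the largest affordable set. By individual rationality $S\subseteq W$, and we must show that $S=W$. We may assume that $W$, and hence $S$, is non-empty. Put $M=n\max_iU_i(1)$, so that $M\ge1$, and let $Z(x)=M\min(x,1/|S|)$. For $T\subseteq W\setminus S$, let $P^T$ be obtained from $U$ by giving the report $Z$ to all members of $W\setminus T$.

A chord of $U_i$ with right endpoint $1/|S|$ has slope at most $|S|U_i(1/|S|)\le M$. So $Z-U_i$ attains its maximum at $1/|S|$, and by Lemma \ref{lem:inv} the set served at $P^{W\setminus S}$ is $S$. It therefore suffices to show, by induction on $|T|$, that the set $A$ served at $P^T$ is $W$.

Since $W$ is affordable at $P^T$, the set $A$ is non-empty. Since $A\cup W$ is affordable at $U$, we have $A\subseteq W$. By induction each $i\in T$ can get $(1/|W|,1/|W|)$ by reporting $Z$. He prefers this to nothing, so $T\subseteq A$. By anonymity, $A=W$ or $A=T$.

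Suppose that $A=T$. Take $i\in T$ and $j\in S$, and let $V(x)=U_i(1/|T|)\min(|T|x,1)$. Then $V\le U_i$, with equality at the quantity $1/|T|$ of buyer $i$. Also $V(x)\le M\min(x,1/n)\le Z(x)$, with equality at the quantity $0$ of buyer $j$. By Lemma \ref{lem:inv} both can switch to $V$ without changing the outcome. They then have equal reports and different bundles, contrary to anonymity.
\end{proof}

We finally turn to welfare. Let $\SW$ be the total surplus of the buyers under truthful reports. Let $\OPT$ be the supremum of $\sum_iU_i(q_i)-c(k)$ over all $0\le k\le K$ and all $q\ge0$ with $\sum_iq_i\le k$.

\begin{theorem}\label{thm:welfare}
Let $a_1\le\dots\le a_K$, and let the utilities lie in $\C$.
\begin{enumerate}
\item If the mechanism with equal shares buys $k<K$ units, then
\[
\OPT-\SW\le a_{k+1}H_n+\sum_{l=1}^k(a_{k+1}-a_l).
\]
At a constant price $a$, the right side is $aH_n$.
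\item If $K=1$, the mechanism with equal shares satisfies $\OPT\le n\,\SW+a_1H_{n-1}$.
\item For every anonymous coalition-strategyproof mechanism and every $\epsilon>0$, there are utilities with $\SW=0$ and $\OPT\ge a_1H_{n-1}-\epsilon$.
\item If $K=1$, no truthful mechanism guarantees $\OPT\le\rho\,\SW+B$ for constants $\rho<n$ and $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run the mechanism by deleting failing buyers one at a time. If buyer $i$ is deleted from a set of size $s$, put $s_i=s$. Let $u_i\ge0$ be his final surplus.

1. Put $p=a_{k+1}$. Every buyer is deleted by the end of round $k+1$, so $\sum_i1/s_i=H_n$. The inequality $U_i(z)-pz\le u_i$ holds at each of the successive holdings $z$ of buyer $i$, from $0$ to $q_i$. Indeed, he has paid at most $pz$ at that stage, and his surplus never falls. It also holds for all $z\in[q_i+1/s_i,K]$, because he was deleted at a price of at most $p$, and so the chord over $[q_i,z]$ has slope at most $p$.

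Successive holdings differ by at most $1/s_i$, and $q_i+1/s_i\le K$. So every $x\in[0,K]$ lies at most $1/s_i$ below a point where the inequality holds. Since $U_i$ is non-decreasing,
\[
U_i(x)-px\le u_i+p/s_i\quad\text{for all }x\in[0,K].
\]
Summing over $i$, any division of $k^*$ units has total surplus at most $\SW+pH_n+pk^*-c(k^*)$. Since the prices are non-decreasing, $pk^*-c(k^*)\le\sum_{l\le k}(p-a_l)$.

2. For $i\in S_1$ put $s_i=|S_1|$. Then $\sum_i1/s_i\le H_n$, and $U_i(1/s_i)\le u_i+a_1/s_i$ for every buyer. For $x\in[0,1]$ we get
\[
U_i(x)\le\max(1,s_ix)\,U_i(1/s_i)\le nu_i+a_1\max(1/s_i,x).
\]
Since $x/n\le1/s_i$, we have $\max(1/s_i,x)\le1/s_i+(1-1/n)x$. So any division of the unit has total utility at most $n\,\SW+a_1(H_n+1-1/n)$. Subtracting $a_1$ gives the claim.

3. Scale so that $a_1=1$, and take $0<\delta<1$. For $i<n$, let $U_i$ equal $(1-\delta)/i$ at every positive quantity. Let $U_n(x)=(1-\delta)\min(x,1)$. Suppose that $r$ of the first $n-1$ buyers get positive quantities. By Lemma \ref{lem:inv} they can all switch to $F$ without changing the outcome, so by anonymity they pay equal amounts. If $r\ge1$, one of them has index at least $r$. Hence the first $n-1$ buyers pay at most $1-\delta$ in total, and buyer $n$ also pays at most $1-\delta$.

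So at most one unit is bought, and if it is, then $t_n>0$. In that case Lemma \ref{lem:rigid} gives $q_n\le t_n$, so $U_n(q_n)<t_n$, which is impossible. Thus nothing is bought. On the other hand, giving tiny quantities to the first $n-1$ buyers and the rest of one unit to buyer $n$ shows that $\OPT\ge(1-\delta)(H_{n-1}+1)-1$. Now take $\delta$ small.

4. If all buyers have utility $\theta x$, then one of them has surplus at most $\theta/n$. Change his utility to $Mx$, and let $q$ be his new quantity. Truthfulness gives $\theta q-a_1\le\theta/n$. So at the new profile $\SW\le M(1/n+a_1/\theta)+\theta$, while $\OPT\ge M-a_1$. Take $\theta$ large, and then $M$ large.
\end{proof}

\section{Conclusion}
We extended monotonic aggregation mechanisms from one unit to several. For two or more buyers with concave utilities who break ties in favor of larger quantities, non-decreasing marginal prices are exactly what anonymous, consistent and coalition-strategyproof group buying requires. In a Vickrey auction for several units, such a group can use the ascending format but not the sealed one. At a constant price and with enough supply, its welfare loss is at most the price of $H_n$ units.

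Some questions remain. We do not know whether anonymity can be dropped from Theorem \ref{thm:iff} for price lists that fall somewhere but satisfy $c(m)\ge ma_1$ for all $m$. Our uniqueness result is for one unit only, and it would be interesting to know whether it extends to strictly increasing prices. Since volume discounts are common, it would also be useful to know how far consistency must be relaxed to accommodate them.

\begin{thebibliography}{99}

\bibitem{Aus} L.~M. Ausubel. An efficient ascending-bid auction for multiple objects. {\em American Economic Review}, 94(5):1452--1475, 2004.

\bibitem{BGR} M.~Bahrani, P.~Garimidi, and T.~Roughgarden. When bidders are DAOs. arXiv:2306.17099, 2023.

\bibitem{BJ} S.~Barber\`a and M.~O. Jackson. Strategy-proof exchange. {\em Econometrica}, 63(1):51--87, 1995.

\bibitem{BMS} G.~Birmpas, E.~Markakis, and G.~Sch\"afer. Cost sharing over combinatorial domains: Complement-free cost functions and beyond. In {\em European Symposium on Algorithms}, 2019. arXiv:1910.06384.

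\bibitem{BS} Y.~Bleischwitz and F.~Schoppmann. Group-strategyproof cost sharing for metric fault tolerant facility location. In {\em Symposium on Algorithmic Game Theory}, 2008.

\bibitem{DR} R.~Deb and L.~Razzolini. Voluntary cost sharing for an excludable public project. {\em Mathematical Social Sciences}, 37:123--138, 1999.

\bibitem{DMRS} S.~Dobzinski, A.~Mehta, T.~Roughgarden, and M.~Sundararajan. Is Shapley cost sharing optimal? In {\em Symposium on Algorithmic Game Theory}, 2008.

\bibitem{DO} S.~Dobzinski and S.~Ovadia. Combinatorial cost sharing. arXiv:1704.08480, 2017.

\bibitem{Ego} M.~Egozcue. Efficiency and fairness in cost sharing: Resolving Moulin's conjectures. arXiv:2612.26455, 2026.

\bibitem{Gib} A.~Gibbard. Manipulation of voting schemes: A general result. {\em Econometrica}, 41(4):587--601, 1973.

\bibitem{KW} V.~Kamble and J.~Walrand. Monotonic preference aggregation mechanisms for buying a shareable resource. arXiv:1407.7594, 2014.

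\bibitem{Mas} J.~Mass\'o, A.~Nicol\`o, A.~Sen, T.~Sharma, and L.~\"Ulk\"u. On cost sharing in the provision of a binary and excludable public good. {\em Journal of Economic Theory}, 155:30--49, 2015.

\bibitem{MRS} A.~Mehta, T.~Roughgarden, and M.~Sundararajan. Beyond Moulin mechanisms. {\em Games and Economic Behavior}, 67:125--155, 2009.

\bibitem{M93} H.~Moulin. On the fair and coalitions-strategyproof allocation of private goods. In {\em Frontiers of Game Theory}. MIT Press, 1993.

\bibitem{M94} H.~Moulin. Serial cost-sharing of excludable public goods. {\em Review of Economic Studies}, 61(2):305--325, 1994.

\bibitem{M99} H.~Moulin. Incremental cost sharing: Characterization by coalition strategy-proofness. {\em Social Choice and Welfare}, 16(2):279--320, 1999.

\bibitem{M08} H.~Moulin. The price of anarchy of serial, average and incremental cost sharing. {\em Economic Theory}, 36:379--405, 2008.

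\bibitem{MS92} H.~Moulin and S.~Shenker. Serial cost sharing. {\em Econometrica}, 60(5):1009--1037, 1992.

\bibitem{MS01} H.~Moulin and S.~Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. {\em Economic Theory}, 18(3):511--533, 2001.

\bibitem{Sat} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. {\em Journal of Economic Theory}, 10(2):187--217, 1975.

\end{thebibliography}

\end{document}
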